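\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\NS}{N_{\mathrm{S}}}
\newcommand{\NL}{N_{\mathrm{L}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Data-based Estimation of Lyapunov Functions: \\ Sample Complexity and an Exponential Gap to Certifying Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Converse theorems guarantee that a stable system has a Lyapunov function, and data-driven stability analysis usually proceeds by estimating one. We ask how many snapshots this takes, and whether it takes more than certifying stability itself.
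For discrete-time systems in a finite-dimensional space of models containing the linear maps, we determine both sample complexities up to constants, system by system, assuming Gaussian noise, a nondegeneracy condition and a small error probability. Certification is governed by the distance to the nearest unstable model. Producing a Lyapunov function is governed by the margin against time-varying disturbances, although the system has no such disturbances.
We then construct balls of (non-invertible) polynomial maps of fixed degree in three dimensions, on which certification takes $\Theta(\eps^{-2})$ snapshots while producing a valid Lyapunov function takes $\exp(\Theta(1/\eps))$. The lower bound holds for every parametrization of the function and for adaptive sampling.
An exponential gap persists in analytic model classes. In $C^s$ classes with $s\geq5$, the second complexity can be at least the $(s-5)$-th power of the first, and a polynomial gap remains for noise-free data.
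\end{abstract}

\noindent\textbf{Keywords:} Nonlinear systems, Lyapunov function, Sample complexity, Data informativity, Delayed bifurcation

\section{Introduction}
When a nonlinear system is known only through data, its stability is commonly established by \emph{learning a Lyapunov function}. The Koopman operator offers a systematic way to do so \cite{breiten, bierwart}. Using a linear--radial product kernel \cite{tangye25}, Tang and Ye \cite{tangye26} represent the Lyapunov function as a kernel quadratic form, obtain it from an operator algebraic Lyapunov equation (ALE), and estimate it from snapshots. Their framework has since been carried over to domains of attraction \cite{zubov} and controller synthesis \cite{riccati}. Like other Lyapunov-based methods, it is justified by a \emph{converse theorem}: a stable system has a Lyapunov function, so nothing seems to be lost by looking for one.

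A converse theorem, however, concerns a system that is known exactly. The question for a data-driven method is the following. \emph{If the data suffice to establish stability, does a comparable amount of data suffice to produce a Lyapunov function?}
Existing finite-sample results bound the error of particular estimators \cite{giesl, tangye26}, verify a candidate against a confidence band \cite{berkenkamp}, or bound the fraction of states at which a learned certificate fails \cite{boffi}. The sample complexity of Lyapunov-based control is studied in \cite{koochakzadeh}, and lower bounds exponential in the state dimension are known for linear control \cite{tsiamis}. To our knowledge, the cost of the best possible Lyapunov-based method has not been compared with that of the best possible stability test.

The closest precedents come from linear systems. The theory of data informativity \cite{informativity, slemma} asks whether all models consistent with the data have a given property, and treats noisy data through common quadratic Lyapunov functions. The conservatism of such a common function is classical and appears as the difference between the real and complex stability radii \cite{hinrichsen}. For matrices of bounded norm in a fixed dimension, this loss is at most polynomial.\footnote{A real radius $R$ forces the spectral radius below $1-cR$. Cramer's rule for the resolvent then bounds the complex radius from below by $c'R^d$.}

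This paper determines both costs for finite-dimensional model classes and answers the above question in the negative.
\begin{itemize}
\item Under Gaussian noise and a nondegeneracy condition, certifying a stable system with a small error probability $\delta$ takes $\Theta(R^{-2}\log\frac1\delta)$ snapshots, where $R$ is its distance to the unstable models. Producing a Lyapunov function takes $\Theta(\mu^{-2}\log\frac1\delta)$ snapshots, where $\mu$ is its margin against time-varying disturbances. The latter lower bound covers kernel, sum-of-squares and neural methods alike. (See Section \ref{sec:complexity}.)
\item We construct balls of radius proportional to $\eps$, in a fixed space of polynomial maps on a convex region of $\mR^3$, whose members are all stable and all have $\mu=e^{-\Theta(1/\eps)}$. (See Section \ref{sec:example}.)
\item Consequently, producing a Lyapunov function can take \emph{exponentially} more data than certifying stability, in both polynomial and analytic model classes. In $C^s$ classes we obtain a polynomial gap whose exponent grows linearly with $s$, with or without noise. (See Section \ref{sec:gap}.)
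\end{itemize}
The local mechanism in the construction is the \emph{delayed loss of stability} studied by Neishtadt \cite{neishtadt87} and, for period doubling, by Baesens \cite{baesens}. Its sensitivity to noise is well known \cite{baer}. What we add is a global return mechanism in which the delay alone prevents recurrence, for every nearby model.

\section{Preliminaries}\label{sec:preliminaries}
Let $\mX\subset\mR^d$ be compact and convex, with the origin in its interior. By a \emph{map} we mean a Lipschitz function $f:\mX\to\mR^d$ with $f(0)=0$, which defines the system $x_{t+1}=f(x_t)$. We write
$$\|f\|_\ast=\sup_{x\neq0}|f(x)|/|x|,\qquad \|f\|_\infty=\sup_{x}|f(x)|.$$
A matrix $\Theta$ is identified with the map $x\mapsto\Theta x$, so that $\|\Theta\|_\ast$ is its operator norm.

\subsection{Lyapunov Functions and Stability Margins}
\begin{definition}
An \emph{$r$-orbit} of $f$ is a sequence with $x_0\in\mX$ and $|x_{t+1}-f(x_t)|\leq r|x_t|$, continued as long as it stays in $\mX$. The map $f$ is \emph{$r$-stable} if its $r$-orbits never leave $\mX$ and satisfy $\sum_t|x_t|^2\leq K|x_0|^2$ with a common constant $K$. It is \emph{stable} if it is $0$-stable.
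\end{definition}
Thus $f$ is stable exactly when $f(\mX)\subset\mX$ and the origin is exponentially stable on $\mX$.

\begin{definition}\label{def:lyapunov}
A continuous $V:\mX\to\mR$ is a \emph{Lyapunov function} for $f$ if $f(\mX)\subset\mX$ and, for some $c,C>0$,
$$0\leq V(x)\leq C|x|^2,\qquad V(f(x))-V(x)\leq-c|x|^2\qquad(x\in\mX).$$
\end{definition}
For the linear--radial kernel $\kappa$ of \cite{tangye25}, $\kappa(x,x)$ is proportional to $|x|^2$. Hence every kernel quadratic form $\langle\kappa(x,\cdot),P\kappa(x,\cdot)\rangle$ with a bounded $P\geq0$ satisfies the first condition. The function that \cite{tangye26} obtains from the operator ALE with decay rate $|x|^2$ is
$$\textstyle v_f(x)=\sum_{t\geq0}|f^t(x)|^2 .$$
Definition \ref{def:lyapunov} accepts any valid function, whether or not it is close to $v_f$.

\begin{definition}
Let $f$ be a stable member of a class $\cF$ of maps. Its \emph{model margin} and its \emph{disturbance margin} are
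$$R(f)=\inf\{\|g-f\|_\ast: g\in\cF\text{ is not stable}\},\qquad \mu(f)=\sup\{r: f\text{ is $r$-stable}\}.$$
\end{definition}
Clearly $\mu(f)\leq R(f)$. The next lemma is an elementary case of the converse theorem for difference inclusions \cite{kellett}.

\begin{lemma}\label{lem:converse}
If $f$ is $r$-stable, then all maps $g$ with $\|g-f\|_\ast\leq r$ have a common Lyapunov function.
\end{lemma}
\begin{proof}
Let $V(x)$ be the supremum of $\sum_t|x_t|^2$ over the $r$-orbits issued from $x$. Then $V\leq K|x|^2$, and along any $r$-orbit
$$V(x_{t+1})\leq V(x_t)-|x_t|^2\leq(1-1/K)V(x_t).$$
Hence the tails of the sums are uniformly small. Writing $x_{t+1}=f(x_t)+r|x_t|\xi_t$ with $|\xi_t|\leq1$ shows that the finite-horizon suprema are continuous, so $V$ is continuous. Finally, every orbit of $g$ is an $r$-orbit of $f$.
\end{proof}

\begin{lemma}\label{lem:worst}
Let $f$ be $L$-Lipschitz and stable, with $v_f\leq K|x|^2$. Suppose that for each $x\in\mX$ the ball of radius $r_0|x|$ about $f(x)$ lies in $\mX$. Then $\mu(f)\geq\min\{r_0,e^{-CK}\}$, where $C$ depends only on $L$.
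\end{lemma}
\begin{proof}
For each $x_0\neq0$, some $t\in[1,\lceil16K\rceil]$ has $|f^t(x_0)|\leq|x_0|/4$. For $r\leq\min\{r_0,1\}$, an $r$-orbit satisfies $|x_t|\leq(L+1)^t|x_0|$ and $|x_t-f^t(x_0)|\leq rt(L+1)^t|x_0|$. If also $r\leq e^{-CK}$, its norm is therefore halved within $\lceil16K\rceil$ steps, with bounded growth in between. Repeating the argument proves $r$-stability.
\end{proof}

\subsection{Data and Sample Complexity}
The data from an unknown $g\in\cF$ are $n$ snapshots
$$y_j=g(x_j)+\sigma\xi_j,\qquad j=1,\dots,n,$$
where $\sigma>0$ is fixed and the $\xi_j$ are independent standard Gaussian vectors. Each $x_j\in\mX$ may be chosen in view of the earlier data, and procedures may be randomized. We denote the resulting law by $\mP_g$.

\begin{definition}
A \emph{test} either certifies stability or abstains. It is \emph{$\delta$-sound} if it certifies with probability at most $\delta$ under every $g\in\cF$ that is not stable.
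A \emph{Lyapunov procedure} either returns a function $V\in C(\mX)$ or abstains. It is \emph{$\delta$-sound} if, under every $g\in\cF$, the probability of returning a $V$ that is not a Lyapunov function for $g$ is at most $\delta$.

We let $\NS(f,\delta)$, respectively $\NL(f,\delta)$, be the least $n$ for which some $\delta$-sound test, respectively Lyapunov procedure, abstains with probability at most $\delta$ under $f$.
\end{definition}
A Lyapunov procedure is also a test, so $\NS\leq\NL$. The definition permits procedures tailored to $f$, which strengthens the lower bounds. The procedures in Theorem \ref{th:exact} below do not use $f$.

By the change-of-measure inequality for adaptive sampling (e.g., \cite{kaufmann}), every event $E$ satisfies
$$\mathrm{kl}\big(\mP_f(E),\mP_g(E)\big)\leq n\|f-g\|_\infty^2/(2\sigma^2),$$
where $\mathrm{kl}$ is the binary relative entropy. For $p\in(0,1/4]$, the ratio $\mathrm{kl}(2p,\delta)/\log(1/\delta)$ is bounded away from zero on $0<\delta\leq p$. This gives the form that we use.

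\begin{lemma}\label{lem:kl}
For each $p\in(0,1/4]$ there is $c_p>0$, depending also on $\mX$ and $\sigma$, such that $\mP_g(E)\leq\delta\leq p$ and $\mP_f(E)\geq2p$ imply $n\|f-g\|_\ast^2\geq c_p\log(1/\delta)$.
\end{lemma}

\section{Data-based Estimation and Its Sample Complexity}\label{sec:complexity}
For $L\geq1$, we call $f$ \emph{$L$-regular} if it is $L$-Lipschitz and $|f(x)|\geq|x|/L$ on $\mX$. This holds for every $L$-bi-Lipschitz map, and hence, with a suitable $L$, for sampled flows.

\subsection{Lower Bound for Lyapunov Procedures}
A function returned from too few data must be valid for most of the models that the data cannot distinguish. It then decreases along any trajectory that \emph{switches} among these models. We first show that such switching can imitate an arbitrary disturbance.

\begin{lemma}\label{lem:switch}
Let $f$ be $L$-regular, $0<\varrho\leq1/L$ and $\eta=1/(32L^2)$. Let $\mathcal T$ be a finite set of matrices such that every matrix of norm at most $\varrho/2$ is within $\eta\varrho$ of $\mathcal T$. If the maps $f+\Theta$, $\Theta\in\mathcal T$, have a common Lyapunov function $V$, then $f$ is $(\varrho/8)$-stable.
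\end{lemma}
\begin{proof}
Given $x\in\mX\setminus\{0\}$ and a unit vector $\nu$, take $\Theta\in\mathcal T$ within $\eta\varrho$ of $\varrho\nu x^\top/(2|x|)$. The point $f(x)+\Theta x$ lies in $\mX$, and $\nu\cdot\Theta x\geq\varrho|x|/4$. Since $\mX$ is convex and $\nu$ is arbitrary, $\mX$ contains the ball of radius $\varrho|x|/4$ about $f(x)$. Thus $(\varrho/8)$-orbits stay in $\mX$.

Let $(x_t)$ be such an orbit with $x_0\neq0$. Then $|x_{t+1}|\geq|x_t|/(2L)$. We construct $x'_0=x_0$ and $x'_{t+1}=f(x'_t)+\Theta_tx'_t$, with $\Theta_t\in\mathcal T$, so that
\begin{equation}\label{eq:shadow}
|x'_t-x_t|\leq\varrho|x_t|/(8L).
\end{equation}
If \eqref{eq:shadow} holds at time $t$, then $|x_t|/2\leq|x'_t|\leq2|x_t|$ and
$$|x_{t+1}-f(x'_t)|\leq\varrho|x_t|/4\leq\varrho|x'_t|/2 .$$
So $x_{t+1}=f(x'_t)+\Theta x'_t$ for some $\Theta$ of norm at most $\varrho/2$. Choosing $\Theta_t$ within $\eta\varrho$ of $\Theta$ gives
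$$|x'_{t+1}-x_{t+1}|\leq2\eta\varrho|x_t|\leq4L\eta\varrho|x_{t+1}|,$$
which is \eqref{eq:shadow} at time $t+1$. As $\mathcal T$ is finite, $V$ has a common decay constant $c$. Therefore $\sum_t|x_t|^2\leq4\sum_t|x'_t|^2\leq4V(x_0)/c\leq(4C/c)|x_0|^2$.
\end{proof}

\begin{theorem}\label{th:lower}
There are $c,\delta_0>0$, depending only on $\mX$, $\sigma$ and $L$, with the following property. Let $f$ be stable and $L$-regular, with $\mu(f)<1/(8L)$. Suppose that, for some $\varrho_0>8\mu(f)$, the class $\cF$ contains $f+\Theta$ whenever $\|\Theta\|_\ast\leq\varrho_0$. Then for $\delta\leq\delta_0$,
$$\NL(f,\delta)\geq c\,\mu(f)^{-2}\log(1/\delta).$$
\end{theorem}
\begin{proof}
With $\eta$ as in Lemma \ref{lem:switch}, put $\delta_0=p=(\eta/2)^{d^2}/5$. Fix $\varrho$ with $8\mu(f)<\varrho\leq\min\{\varrho_0,1/L\}$. Suppose that a $\delta$-sound Lyapunov procedure abstains with probability at most $\delta$ under $f$, and that $n\varrho^2<c_p\log(1/\delta)$.

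For $\|\Theta\|_\ast\leq\varrho$, let $E_\Theta$ be the event that it returns a function that is not a Lyapunov function for $f+\Theta$. Soundness gives $\mP_{f+\Theta}(E_\Theta)\leq\delta$, so $\mP_f(E_\Theta)<2p$ by Lemma \ref{lem:kl}. Average this inequality over $\Theta$ uniformly distributed in the ball $\|\Theta\|_\ast\leq\varrho$. Under $f$ a function is returned with probability at least $1/2$. By Fubini's theorem, some returned $V$ is therefore valid for all $\Theta$ outside a set of relative volume at most $4p<(\eta/2)^{d^2}$.

It follows that each ball of radius $\eta\varrho/2$ centered in $\{\|\Theta\|_\ast\leq\varrho/2\}$ contains a matrix for which $V$ is valid. Cover the latter set by finitely many such balls and pick one such matrix in each. Lemma \ref{lem:switch} now gives $\mu(f)\geq\varrho/8$, a contradiction. Hence $\NL\geq c_p\varrho^{-2}\log(1/\delta)$, and we let $\varrho\downarrow8\mu(f)$.
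\end{proof}

The bound holds even if the nonlinear part of the system is known exactly and only its Jacobian at the origin is uncertain.

\subsection{Matching Bounds in Finite-dimensional Classes}
\begin{theorem}\label{th:exact}
Let $\cF$ be a finite-dimensional vector space of maps containing the linear maps. For every stable $L$-regular $f\in\cF$ and every $\delta\leq\delta_0$,
$$\NS(f,\delta)\asymp\frac{\log(1/\delta)}{R(f)^2},\qquad \NL(f,\delta)\asymp\frac{\log(1/\delta)}{\mu(f)^2},$$
with constants depending only on $\mX$, $\cF$, $\sigma$ and $L$.
\end{theorem}
\begin{proof}
The map $f+(L+1)I$ does not decrease $|x|$, so $\mu(f)\leq R(f)\leq L+1$. The lower bound on $\NS$ follows from Lemma \ref{lem:kl} with $p=1/4$, applied to the event of certification and to each $g\in\cF$ that is not stable. The lower bound on $\NL$ is Theorem \ref{th:lower} if $\mu(f)<1/(8L)$. Otherwise it follows from $\NL\geq\NS$ and $R(f)\leq L+1$.

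For the upper bounds, choose finitely many points whose values determine a member of $\cF$, and sample them equally often. Once $n$ exceeds a constant, the least-squares estimate $\hat f\in\cF$ satisfies
$$\|\hat f-g\|_\ast\leq r_n:=C\sqrt{\log(1/\delta)/n}$$
with probability at least $1-\delta$ under every $g\in\cF$.\footnote{Rounding $\hat f$ to a countable dense set makes the rules below measurable.} The test certifies if all members of $\cF$ within $r_n$ of $\hat f$ are stable. The Lyapunov procedure returns the function of Lemma \ref{lem:converse} if $\hat f$ is $r_n$-stable. Both are $\delta$-sound. On the event $\|\hat f-f\|_\ast\leq r_n$, the first does not abstain if $2r_n<R(f)$, and the second does not abstain if $2r_n<\mu(f)$.
\end{proof}

The optimal test also has a certificate, which is of the finite-step type used in \cite{geiselhart} and related to the recurrence conditions of \cite{siegelmann}.

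\begin{proposition}\label{prop:horizon}
Let $\mathcal C$ be a compact subset of a finite-dimensional space of maps, with $g(\mX)\subset\mX$ for all $g\in\mathcal C$. All members of $\mathcal C$ are stable if and only if, for some $k$, $\|g^k\|_\ast\leq1/2$ for all $g\in\mathcal C$.
\end{proposition}
\begin{proof}
Sufficiency is immediate. Conversely, each $g\in\mathcal C$ has an iterate of norm at most $1/4$, and the same iterate has norm at most $1/2$ on a neighborhood of $g$ in $\mathcal C$. Take a finite subcover and a common multiple of the corresponding exponents.
\end{proof}

\section{A Polynomial System with Delayed Loss of Stability}\label{sec:example}
We now construct systems for which $\mu$ is exponentially smaller than $R$. The state is $x=(u,z)\in\mR^2\times\mR$. The slow variable $u$ drifts radially to the origin. The fast variable $z$ changes sign at each step, and small values of it are damped, except when $u$ is in a small disk where they are amplified. If $z$ becomes large, the state is reset to a point away from this disk.

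After a reset, $z$ is damped for so long that the disk cannot make it large again. A smooth error in the model does not change this, because its contributions at successive steps nearly cancel. A single tiny disturbance at the entrance of the disk, however, triggers another reset.

\subsection{Construction}
Let $\mD=\{u\in\mR^2:|u|\leq3\}$, $\mX=\mD\times[-20,20]$ and $e=(1,0)$. The curve
$$\gamma_0(\zeta)=e+\big(-\cos4\pi(\zeta-\tfrac54),\ \sin4\pi(\zeta-\tfrac54)\big)$$
runs along the circle $|u-e|=1$, with $\gamma_0(5/4)=0$ and $\gamma_0(3/2)=2e$. Fix a sufficiently small absolute constant $\tau>0$, and polynomials $\varphi:\mR\to\mR$ and $\gamma:\mR\to\mR^2$ such that
\begin{enumerate}
\item[(P1)] $0<\varphi(z)\leq1$ for $|z|\leq20$, and $\varphi(0)=1$;
\item[(P2)] $|\gamma(z)|\leq\tau(1-\varphi(z))$ for $|z|\leq5/4$;
\item[(P3)] $|\varphi'(z)|+|\gamma'(z)|\leq\tau|z|^3$ for $|z|\leq1$;
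\item[(P4)] $\varphi(z)\leq\tau$ and $|\gamma(z)-\gamma_0(|z|)|\leq\tau$ for $5/4\leq|z|\leq20$.
\end{enumerate}
To see that they exist, write $\varphi=1-z^4\psi$ and $\gamma=z^4\chi$. Take a continuous $\psi>0$ with $z^4\psi<1$, with $\psi=\tau/8$ near $[-1,1]$, and with $z^4\psi=1-\tau/2$ for $|z|\geq5/4$. Take $\chi=0$ for $|z|\leq5/4$ and $\chi=z^{-4}\gamma_0(|z|)$ otherwise. The four conditions persist when $\psi$ and $\chi$ are approximated by polynomials, uniformly on $[-20,20]$ and in $C^1$ on $[-1,1]$.

For small parameters $\eps,b>0$, define
\begin{equation}\label{eq:example}
f_{\eps,b}(u,z)=\Big((1-\eps)\varphi(z)u+\gamma(z),\ -\varphi(z)z\big(a(u)+|u|^2z^2\big)\Big),
\end{equation}
where $a(u)=1+(b^2-|u-e|^2)/100$. The degree of $f_{\eps,b}$ is fixed and its coefficients are bounded. The amplifying disk is $|u-e|<b$, and the logarithm of the total amplification along its diameter is approximately
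$$G=\frac1\eps\int_{-b}^b\frac{b^2-\xi^2}{100}\,d\xi=\frac{b^3}{75\eps}.$$

Let $\mD_\omega$ be the open $\omega$-neighborhood of $\mD$ in $\mC^2$. Given $\alpha,\theta>0$, we call a map $h$ \emph{admissible} if
\begin{enumerate}
\item[(H1)] $h$ is $\theta\eps$-Lipschitz on $\mX$; and
\item[(H2)] there are $\omega\in(0,1/2]$, $\beta\geq0$ and a holomorphic $h_1$ on $\mD_\omega\times\{|z|<\omega\}$, real at real points, such that $|h_1|\leq\eps$ on this set, $|h-h_1|\leq\beta$ on its intersection with $\mX$, and
$$\Delta:=\beta+\exp\big(-\omega/(10^4\eps)\big)\leq\eps^2\exp\big(-(1+\alpha)G\big).$$
\end{enumerate}

\begin{theorem}\label{th:dynamics}
There is a constant $L$ such that, for each $\alpha\in(0,1/8]$, there are $\theta,b_0,\eps_0,C>0$ with the following property. Let $\eps\leq\eps_0$, $b\leq b_0$, $G\geq\log(1/\eps)$, and let $g=f_{\eps,b}+h$ with $h$ admissible. Put
$$r=\exp\big(-(1-4\alpha)G\big),\qquad x_\ast=\big((1+(1-\alpha)b)e,\,0\big).$$
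\begin{enumerate}
\item[(i)] The map $g$ is $L$-regular and stable, $v_g\leq C\eps^{-1}|x|^2$, and $\mu(g)\geq\exp(-C/\eps)$.
\item[(ii)] There is a sequence $x_{t+1}=g(x_t)+(0,0,\lambda_t)$ in $\mX$ that does not converge to the origin, where $|\lambda_t|\leq r$, and $\lambda_t=0$ unless $|x_t-x_\ast|\leq C\eps$. In particular, $\mu(g)\leq r$.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem. The constants are chosen small in the order $\tau$, then $\theta$ and $b_0$, then $\eps_0$. The constants implied by $O(\cdot)$ are absolute. Note that $G\geq\log(1/\eps)$ gives $\eps\leq b^3$ and $\Delta\leq\eps^3$, and hence $\omega\geq200\eps$.

\subsection{Global Estimates}
Write $(u^+,z^+)=g(u,z)$. Since $|x|\leq21$ on $\mX$, we have $|h|\leq21\theta\eps$. If $|z|\leq5/4$, then (P1) and (P2) give $|z^+|\leq19$ and
\begin{equation}\label{eq:radial}
|u^+|\leq\max\{(1-\eps)|u|,\tau\}+21\theta\eps .
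\end{equation}
We call a step from a state with $|z|>5/4$ a \emph{reset}. By (P4), it satisfies
\begin{equation}\label{eq:reset}
u^+=\gamma_0(|z|)+O(\tau),\qquad z^+=O(\tau).
\end{equation}
In both cases $\mX$ contains the ball of radius $\theta\eps|x|$ about $g(x)$.

The last component of $f_{\eps,b}$ has modulus at least $0.8(\min\varphi)|z|$, and its $u$-component has norm at least $\frac12(\min\varphi)|u|-C|z|$. Hence $f_{\eps,b}$, and for small $\eps$ also $g$, is $L$-regular with a fixed $L$.

Let $\mX_0=\{|u|\leq1/100,\ |z|\leq5/4\}$. On this set, $a(u)+|u|^2z^2\leq0.995$ and $|\gamma(z)|\leq\tau|z|$. Together with \eqref{eq:radial} and (H1), this shows that $g(\mX_0)\subset\mX_0$ and
\begin{equation}\label{eq:local}
|u^+|+|z^+|\leq(1-\eps/2)(|u|+|z|)\quad\text{on }\mX_0 .
\end{equation}
By \eqref{eq:radial}, every orbit either enters $\mX_0$ or undergoes a reset within $O(1/\eps)$ steps.

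\subsection{An Almost Invariant Surface}
The next lemma uses an iteration on shrinking complex domains, as in \cite{neishtadt84}.

\begin{lemma}\label{lem:surface}
There is a $1$-Lipschitz $Y:\mD\to[-\eps,\eps]$ such that $z=Y(u)$ implies $|z^+-Y(u^+)|\leq2\Delta$.
\end{lemma}
\begin{proof}
Write $f_{\eps,b}+h_1=(u+p(u,z),\,-z+q(u,z))$. For $u\in\mD_\omega$ and complex $|z|\leq\eps$, formula \eqref{eq:example} and Cauchy's estimate $|\partial_zh_1|\leq1/199$ give
$$|p|\leq5\eps,\qquad|\partial_zp|\leq\tfrac1{100},\qquad|q(u,0)|\leq\eps,\qquad|\partial_zq|\leq\tfrac14 .$$
Put $\omega_k=\omega-100\eps k$, $Y_0=0$, $p_k(u)=p(u,Y_k(u))$ and, as long as $\omega_{k+1}>0$,
$$2Y_{k+1}(u)=q(u,Y_k(u))+Y_k(u)-Y_k(u+p_k(u)),\qquad u\in\mD_{\omega_{k+1}}.$$
We claim that $d_k=Y_k-Y_{k-1}$ satisfies $|d_k|\leq2^{-k}\eps$ on $\mD_{\omega_k}$, so that $|Y_k|\leq\eps$ there. This holds for $k=1$. For the induction step, we have
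\begin{align*}
2d_{k+1}(u)={}&\big[q(u,Y_k(u))-q(u,Y_{k-1}(u))\big]+\big[d_k(u)-d_k(u+p_k)\big]\\
&+\big[Y_{k-1}(u+p_{k-1})-Y_{k-1}(u+p_k)\big].
\end{align*}
The ball of radius $5\eps$ about $u\in\mD_{\omega_{k+1}}$ is at distance at least $95\eps$ from the boundary of $\mD_{\omega_k}$. By Cauchy's estimate, the three brackets are bounded by $2^{-k}\eps$ times $1/4$, $5/95$ and $1/9500$, respectively. This proves the claim.

Take $k=\lfloor\omega/(100\eps)\rfloor-2$ and $Y=Y_k$. Since $\omega_k\geq200\eps$, the function $Y$ is $1$-Lipschitz on $\mD_{100\eps}$, and it is real at real points. For the map $f_{\eps,b}+h_1$, the defect $z^+-Y(u^+)$ equals $2d_{k+1}(u)$. Its modulus is at most $2^{-k}\eps\leq\exp(-\omega/(10^4\eps))$. Replacing $h_1$ by $h$ changes the defect by at most $2\beta$.
\end{proof}

Let $w=z-Y(u)$ be the deviation from this surface. For $|w|\leq0.9$, we have
\begin{align}
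w^+&=-\big[a(u)+|u|^2w^2+O(\eps+\tau|w|^3)\big]\,w+O(\Delta),\label{eq:w}\\
u^+&=(1-\eps)u+O(\theta\eps+\tau w^4).\label{eq:u}
\end{align}
Equation \eqref{eq:u} follows from (P3) and (H1). For \eqref{eq:w}, subtract the images of $(u,Y(u)+w)$ and $(u,Y(u))$. The cubic term contributes $-|u|^2w(w^2+O(\eps))$. The terms containing $1-\varphi$, $\gamma$ or $h$ contribute $O(\tau|w|^3+\eps)|w|$ to either component. It remains to apply Lemma \ref{lem:surface} and the Lipschitz bound on $Y$.

\subsection{Stability of the Perturbed System}
\begin{proof}[Proof of Theorem \ref{th:dynamics}(i)]
Let $(u_0,z_0)$ be the result of a reset. We show that, until the orbit enters $\mX_0$,
\begin{equation}\label{eq:after}
|w_t|=O(\tau\cdot0.999^t+\eps).
\end{equation}

First let $t\leq T_1=\lfloor1/(20\eps)\rfloor$. By \eqref{eq:reset}, $|u_0-e|=1+O(\tau)$ and $w_0=O(\tau)$. As long as $|u-e|\geq1/2$ and $w=O(\tau)$, the bracket in \eqref{eq:w} lies in $(0,0.999]$, so $|w_t|=O(\tau\cdot0.999^t+\Delta)$. Then \eqref{eq:u} gives
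$$|u_t-u_0|\leq3\eps T_1+O(\theta+\tau)\leq1/4 .$$
By induction, both estimates hold up to time $T_1$. Since $0.999^{T_1}=O(\exp(-1/(20000\eps)))$ and $\omega\leq1/2$, we obtain $w_{T_1}=O(\Delta)$.

After time $T_1$, as long as $|w_t|\leq\sqrt\eps$, equation \eqref{eq:w} gives
$$|w_{t+1}|\leq\big(a(u_t)+O(\eps)\big)|w_t|+O(\Delta).$$
We have $a(u)\leq1+(b^2-(|u|-1)^2)/100$. By \eqref{eq:radial}, $|u_t|$ crosses the interval $[1-b,1+b]$ at most once, with decrements of at least $(1-b-21\theta)\eps$. Comparison with the integral defining $G$ yields
$$\sum_t\big(a(u_t)-1\big)_+\leq\frac{G}{1-b-21\theta}+O(1)\leq(1+\alpha)G+O(1).$$
Only $O(1/\eps)$ such steps can precede the entry into $\mX_0$. Hence the product of the factors $a(u_t)+O(\eps)$ over any subinterval is $O(\exp((1+\alpha)G))$, and (H2) gives
$$|w_t|=O\big(\eps^{-1}\exp((1+\alpha)G)\,\Delta\big)=O(\eps).$$
This is less than $\sqrt\eps$, which closes the induction and proves \eqref{eq:after}.

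Thus each orbit undergoes at most one reset and enters $\mX_0$ within $O(1/\eps)$ steps. Since $\mX_0$ is a neighborhood of the origin, \eqref{eq:local} gives $v_g\leq C\eps^{-1}|x|^2$. The bound on $\mu(g)$ follows from Lemma \ref{lem:worst} with $r_0=\theta\eps$.
\end{proof}

\subsection{Recurrence under Small Disturbances}
\begin{proof}[Proof of Theorem \ref{th:dynamics}(ii)]
Put $b'=(1-\alpha)b$. A \emph{sweep} is a continuous path in $\mX$ along which $|z|$ stays in $[1.45,1.55]$ and runs from one endpoint of this interval to the other.

\emph{Step 1: every sweep contains a point whose orbit passes within $O(\eps)$ of $x_\ast$.}
Every point of the sweep undergoes a reset. By \eqref{eq:reset}, the resulting $u$ has norm at least $1.8$. Its polar angle is within $O(\tau)$ of $[-\pi/10,\pi/10]$, and equals $\pm\pi/10+O(\tau)$ at the two ends of the sweep. Along the subsequent orbit, $|u_t|$ decreases strictly past $1+b'$ by \eqref{eq:radial}. Meanwhile the angle changes by $O(\theta+\tau)$, by \eqref{eq:u} and \eqref{eq:after}.

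Interpolate the radius and the angle linearly between integer times. The angle at which the radius equals $1+b'$ is continuous along the sweep and has opposite signs at its ends, so it vanishes somewhere. The crossing occurs after time $T_1$, when $w$ and the steps of $u$ are $O(\eps)$. We obtain two consecutive states within $O(\eps)$ of $x_\ast$.

\emph{Step 2: one disturbance of size at most $r$ produces a new sweep.}
Give the second of these states the time index $0$. Disturb its $z$-coordinate so that $|w_0|$ increases by $\lambda\in[0,r]$, and follow $g$ afterwards. Let $T=\lfloor2b'/\eps\rfloor$ and $r_1=\Delta/\eps^2$. By (H2), $r_1\leq\min\{r,\eps\}$.

We claim that if $t\leq T$ and $|w_j|\leq0.9$ for all $j\leq t$, then
\begin{equation}\label{eq:position}
u_t=(1+b'-\eps t)e+O\big((\theta+b)b+\tau w_t^2\big),
\end{equation}
and that, if in addition $|w_t|\geq r_1$, then
\begin{equation}\label{eq:growth}
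|w_{t+1}|\geq\Big(1+\frac{b'^2-(b'-\eps t)^2}{100}+\frac{w_t^2}{2}\Big)|w_t| .
\end{equation}
Assume the claim at all earlier times. From the first time that $|w_j|\geq r_1$, we have $w_{j+1}^2-w_j^2\geq w_j^4$. Hence $\sum_{j<t}w_j^4\leq w_t^2+t\eps^4$. Iterating \eqref{eq:u} and using $\eps\leq b^3$ gives \eqref{eq:position}. It follows that
$$|u_t-e|^2\leq(b'-\eps t)^2+O\big((\theta+b)b^2+\tau w_t^2\big),\qquad|u_t|^2\geq1-O(b+\tau).$$
Insert these estimates and $\Delta\leq\eps^2|w_t|$ into \eqref{eq:w}. The errors $O((\theta+b)b^2+\eps)$ are absorbed by $(b^2-b'^2)/100\geq\alpha b^2/100$, and the errors $O(\tau w_t^2)$ by the cubic term. This proves \eqref{eq:growth}.

For $\lambda=r$, suppose that $|w_t|\leq0.9$ for all $t\leq T$. Summing the logarithm of \eqref{eq:growth} gives
$$\log|w_T|\geq\log r+(1-O(b^2))(1-\alpha)^3G-O(b^2)\geq0,$$
a contradiction. Let $t_\ast\leq T$ be the first time at which $\max_\lambda|w_t|\geq0.9$. For $\lambda=0$ we have $w_{t_\ast}=O(\eps)$ by \eqref{eq:after}, so some $\lambda$ has $|w_{t_\ast}|=0.9$. For this $\lambda$, equations \eqref{eq:w} and \eqref{eq:position} give
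$$|z_{t_\ast+1}|\geq0.9\,(1+0.81)-O(b+\tau)>1.55 .$$
The state at time $t_\ast+1$ is continuous in $\lambda$ and has $z=O(\eps)$ for $\lambda=0$. It therefore traces a sweep as $\lambda$ ranges over a suitable subinterval.

Start from the sweep $\{0\}\times[1.45,1.55]$ and alternate the two steps. The resulting sequence returns infinitely often to within $O(\eps)$ of $x_\ast$ and is disturbed only there. At these points $|x_t|\geq1$, so the sequence is an $r$-orbit.
\end{proof}

\section{The Gap between Certification and Estimation}\label{sec:gap}
In this section $\mX$ is the cylinder of Section \ref{sec:example}. We consider three classes of maps:
\begin{itemize}
\item $\mathcal P_m$, the polynomial maps of degree at most $m$, where $m$ is at least the degree of \eqref{eq:example};
\item $\mathcal A$, the maps that extend holomorphically to a fixed bounded complex neighborhood of $\mX$ and are bounded there by $M$;
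\item $\mathcal C^s$, the maps of $C^s$ norm at most $M$, for an integer $s\geq5$.
\end{itemize}
Here $M$ is any sufficiently large constant. In particular, each class contains $f_{\eps,b}+\Theta$ for $\|\Theta\|_\ast\leq1$. Constants may now depend on the class. We use the standard sampling inequality, which follows from local polynomial reproduction \cite[Chapter 3]{wendland}: if a finite set $Z\subset\mX$ has a sufficiently small fill distance $\ell$, then
\begin{equation}\label{eq:sampling}
\|h\|_\infty\leq C\big(\max\nolimits_Z|h|+\ell^s\|h\|_{C^s}\big).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $0<\nu<s-2$. For all small $\eps$, one can choose $\alpha$ (independent of $\eps$) and $b$ in Theorem \ref{th:dynamics} so that $r\leq\eps^\nu$, and so that $g-f_{\eps,b}$ is admissible for every $g\in\mathcal C^s$ with $\|g-f_{\eps,b}\|_\infty\leq c\eps^{s/(s-1)}$.
\end{lemma}
\begin{proof}
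Define $b$ by $(1+\alpha)G=(s-2-\alpha)\log(1/\eps)$. Then $b\to0$ and $G\geq\log(1/\eps)$, and $r\leq\eps^\nu$ if $\alpha$ is small. Let $h=g-f_{\eps,b}$. The interpolation inequality $\|\mathrm Dh\|_\infty\leq C\|h\|_\infty^{1-1/s}\|h\|_{C^s}^{1/s}$ gives (H1) for small $c$.

For (H2) we use analytic smoothing \cite{zehnder}. Extend $h$ to $\mR^3$ by Stein's operator, which is bounded in both $L^\infty$ and $W^{s,\infty}$ \cite[Chapter VI]{stein}. Convolve it, at scale $\omega=\eps\log^2(1/\eps)$, with a real kernel whose Fourier transform is smooth, compactly supported and equal to $1$ near zero. The result $h_1$ is entire and bounded by $C\|h\|_\infty\leq\eps$ for $|\mathrm{Im}\,x|\leq2\omega$. Moreover, $|h-h_1|\leq C\omega^s$ on $\mX$. For small $\eps$ we obtain $\Delta\leq\eps^{s-\alpha}=\eps^2\exp(-(1+\alpha)G)$.
\end{proof}

\subsection{Noisy Snapshots}
We can now state the main result.

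\begin{theorem}\label{th:gap}
Let $\delta\leq\delta_0$. For each of the three classes and all sufficiently small $\eps$, there is a stable map $f=f_{\eps,b}$ with the following property.
\begin{enumerate}
\item[(a)] For $\cF=\mathcal P_m$, every $g\in\cF$ with $\|g-f\|_\ast\leq c\eps$ is stable and satisfies
$$\NS(g,\delta)\asymp\eps^{-2}\log\tfrac1\delta,\qquad \exp(c/\eps)\log\tfrac1\delta\leq\NL(g,\delta)\leq\exp(C/\eps)\log\tfrac1\delta .$$
\item[(b)] For $\cF=\mathcal A$, we have $\NS(f,\delta)\leq C\eps^{-3}\log\frac1\delta$ and $\NL(f,\delta)\geq\exp(c/\eps)\log\frac1\delta$.
\item[(c)] For $\cF=\mathcal C^s$ and fixed $\delta$, we have $\NS(f,\delta)\geq c\eps^{-2}$ and $\NL(f,\delta)\geq\NS(f,\delta)^{s-5}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The map $f+\eps\,\mathrm{diag}(1,1,0)$ fixes every point $(u,0)$. Hence $R(f)\leq\eps$ in each class, and Lemma \ref{lem:kl} gives $\NS(f,\delta)\geq c\eps^{-2}\log(1/\delta)$.

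(a) Take $\alpha=1/8$, $\omega=1/2$ and $\beta=0$. Fix $b$ so small that the inequality for $\Delta$ in (H2) holds for all small $\eps$. All norms on $\mathcal P_m$ are equivalent, so every $h\in\mathcal P_m$ with $\|h\|_\ast\leq2c\eps$ is admissible, with $h_1=h$. For $\|g-f\|_\ast\leq c\eps$, Theorem \ref{th:dynamics} therefore gives
$$c\eps\leq R(g)\leq(1+c)\eps,\qquad\exp(-C/\eps)\leq\mu(g)\leq\exp\big(-b^3/(150\eps)\big).$$
Now apply Theorem \ref{th:exact}.

For the other two classes we use the following test. Choose a set $Z$ of $O(\ell^{-3})$ points with fill distance $\ell$, and sample each point $O(\ell^{-2s}\log\frac1{\ell\delta})$ times. With probability at least $1-\delta$, all sample means have error less than $\ell^s$. Certify if every member of $\cF$ that agrees with the means to this accuracy is stable. The test is $\delta$-sound. By \eqref{eq:sampling}, it shows that
\begin{equation}\label{eq:test}
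\NS(f,\delta)\leq C\ell^{-2s-3}\log\tfrac1{\ell\delta}
\end{equation}
whenever $\cF$ is bounded in $C^s$ and all $g\in\cF$ with $\|g-f\|_\infty\leq C\ell^s$ are stable.

(b) Each point of $\mX$ is a vertex of a small nondegenerate parallelepiped contained in $\mX$. Apply the two-constants theorem successively along its three edge directions. This yields a fixed complex neighborhood of $\mX$ on which $|g-f|\leq C\|g-f\|_\infty^{9/10}$ for all $g\in\mathcal A$. Thus, with $\alpha=1/8$, $\beta=0$ and suitably small fixed $\omega$ and $b$, the difference $g-f$ is admissible whenever $\|g-f\|_\infty\leq C\eps^{5/4}$. Here (H1) follows from Cauchy's estimate. Use \eqref{eq:test} with $s=10$ and $\ell=\eps^{1/8}$. The bound on $\NL$ follows from Theorems \ref{th:lower} and \ref{th:dynamics}.

(c) Take $f$ from Lemma \ref{lem:smooth} and $\ell=c'\eps^{1/(s-1)}$. Then \eqref{eq:test} and Theorem \ref{th:lower} give
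$$\NS(f,\delta)\leq C\eps^{-(2s+3)/(s-1)}\log(1/\eps),\qquad\NL(f,\delta)\geq c\eps^{-2\nu}.$$
Since $(s-5)(2s+3)<2(s-2)(s-1)$, it suffices to take $\nu$ close to $s-2$.
\end{proof}

The exponential lower bound in (a) remains valid if the learner is told in advance that the system is stable, because all the alternatives used in Theorem \ref{th:lower} are then stable. Its exponent is of the same order as the bound $C/\eps$ on the ALE solution $v_g/|x|^2$, which is the largest order that Lemma \ref{lem:worst} allows. In contrast, the certificate of Proposition \ref{prop:horizon} holds on the whole ball with $k=O(1/\eps)$, by \eqref{eq:local} and the bound on the entry time into $\mX_0$.

Part (c) also holds for any subclass of $\mathcal C^s$ that contains the maps $f+\Theta$ with $\|\Theta\|_\ast\leq1$. An example is a sufficiently large ball in the linear--radial RKHS of \cite{tangye25, tangye26}, taken componentwise, with Sobolev index greater than $s+3/2$.

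\subsection{Exact Snapshots}
The gap does not depend on measurement noise. Let $x_1,x_2,\dots$ be independent and uniformly distributed on $\mX$, and let
$$\cF_n=\{g\in\mathcal C^s: g(x_j)=f(x_j),\ j=1,\dots,n\}$$
be the set of models consistent with $n$ exact snapshots of $f$.

\begin{theorem}\label{th:noisefree}
Let $s\geq5$ and $n_0=\lceil\eps^{-3/(s-1)}\log^2(1/\eps)\rceil$. There are maps $f=f_{\eps,b}$ such that the following holds with probability tending to one as $\eps\to0$. For every $n$ with $n_0\leq n\leq n_0^{s-3}$, all members of $\cF_n$ are stable, but they have no common Lyapunov function.
\end{theorem}
\begin{proof}
Choose $\nu$ with $s(s-3)/(s-1)<\nu<s-2$, and take $f$ from Lemma \ref{lem:smooth}. With probability tending to one, the first $n_0$ points have fill distance $O((\log n_0/n_0)^{1/3})=o(\eps^{1/(s-1)})$. By \eqref{eq:sampling}, Lemma \ref{lem:smooth} and Theorem \ref{th:dynamics}(i), all members of $\cF_{n_0}\supset\cF_n$ are then stable.

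Let $\ell=\eps^{\nu/s}$. Since $n_0^{s-3}\ell^3\to0$, with probability tending to one none of the first $n_0^{s-3}$ points lies within $\ell$ of $x_\ast$. Fix a smooth function $B$ supported in the unit ball and equal to $1$ near zero. For $|\lambda|\leq r\leq\ell^s$, the maps
$$g_\lambda(x)=f(x)+\big(0,\,0,\,\lambda B((x-x_\ast)/\ell)\big)$$
have uniformly bounded $C^s$ norms and agree with the data. They therefore belong to $\cF_n$, as $M$ is large. Since $\eps/\ell\to0$, the sequence of Theorem \ref{th:dynamics}(ii) satisfies $x_{t+1}=g_{\lambda_t}(x_t)$ for all $t$.

Suppose that $V$ were a Lyapunov function for all $g_\lambda$. It would be nonincreasing along this sequence. By continuity and compactness, its decrease under $g_\lambda$ would be bounded away from zero for $|\lambda|\leq r$ and $|x|\geq1$. The sequence visits $|x|\geq1$ infinitely often, which contradicts $V\geq0$.
\end{proof}

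\section{Conclusion}
This paper compared two tasks that converse theorems make equivalent when the system is known. In finite-dimensional model classes, under Gaussian noise and a regularity condition, their sample complexities are set by different quantities: the model margin for certifying stability, and the disturbance margin for producing a Lyapunov function. These margins can be exponentially far apart on open sets of three-dimensional polynomial systems. On such systems the loss is shared by every estimator of a one-step Lyapunov function, and a finite-horizon certificate avoids it.

The results concern the amount of data, and we have not addressed computation time. The examples are non-invertible maps of a fixed but unspecified degree, and the exponents in the $C^s$ results are not claimed to be optimal. It remains open whether the exponential gap occurs for sampled flows or in lower dimensions, and whether the gap under finite smoothness is always polynomial.

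\end{document}
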